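# Merit functions attain the optimal trade-off between evaluations, restorations, and multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the worst-case cost of nonlinear optimization with a restoration procedure and without constraint qualifications. The procedure must reduce infeasibility by a factor $r$ and may increase the objective by at most $\beta$ times the infeasibility. The length of its move is not restricted. We consider normalized problems with Lipschitz continuous first derivatives and a feasible initial point, and guarantees that are independent of the dimension.

For fixed $r\in(0,1)$ and $\beta\ge1$, and small tolerances $\delta$ for feasibility and $\varepsilon$ for optimality, the optimal total number of evaluations and restorations is $\Theta(\varepsilon^{-2}\log(2+\varepsilon^2/\delta))$. If only $R$ restorations are allowed, with $R+1$ below a constant fraction of $\varepsilon^{-2}\log(1+\varepsilon^2/\delta)$, the optimal total is $\Theta(\delta^{-1}\varepsilon^{-2}/(R+1))$. The lower bounds hold for all randomized algorithms. The upper bounds are attained by a method that decreases one fixed merit function. On this class, the guarantees of any algorithm on evaluations, restorations, and multiplier size are matched simultaneously, up to constants, by that method with a suitable penalty parameter.

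**Key words:** Inexact Restoration, merit functions, penalty parameter, global convergence, complexity, lower bounds.

## 1 Introduction

A method for constrained optimization must decide how much infeasibility it will accept in exchange for a lower objective value. Merit functions fix an exchange rate, the penalty parameter. Filters [12] and funnels [13] were designed to avoid fixing one. Each mechanism has a convergence theory, but a convergence theory only shows that a mechanism suffices. It leaves open whether a different mechanism could do essentially better.

We study this question in the setting of Inexact Restoration (IR). These methods descend from the work of Rosen [20] and of Miele and collaborators [19], and were introduced in [17, 18]. Their distinctive feature is that feasibility is improved by a separate procedure, which the user may supply.

In the formulation of Fischer and Friedlander [10], this procedure must reduce infeasibility by a fixed factor, and the increase in the objective must be at most proportional to the infeasibility. This can hold for very degenerate constraints. For example, take the constraint $x_1x_2=0$ on $[0,1]^2$ and an objective that is nondecreasing in the direction $(1,1)$. Subtracting $\min\{x_1,x_2\}$ from both variables is an admissible restoration, although the constraint has no Lipschitz error bound.

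The complexity of IR was first analyzed by Bueno and Martínez [5]. Birgin, Bueno, Martini, Moreno, Senne, and Siqueira [3] isolated the descent conditions on a merit function that drive the analysis. With the restoration just described, their Algorithm 3.1 has iteration complexity $O(\delta^{-1}+\varepsilon^{-2})$, where $\delta$ and $\varepsilon$ are the feasibility and optimality tolerances. Every iteration includes a restoration. Limit points of their practical method satisfy sequential optimality conditions [1], and are KKT points under an additional constraint qualification. That work is our starting point. We ask whether its bound is optimal, how often restoration is really needed, and whether anything is lost by relying on a merit function.

Upper bounds for methods without a user-supplied restoration appear in [4, 8, 14]. Restoring only when a test requires it is proposed in [2] and, with a bound on the restoration step, in [16]. On the side of lower bounds, Carmon, Duchi, Hinder, and Sidford [7] settled the unconstrained case. Hamaguchi, Marumo, and Takeda [15] counted objective evaluations and projections separately for convex feasible sets. Yudin and Gasnikov [21] treated Gauss–Newton methods for nonlinear systems. We are not aware of an earlier lower bound that counts restorations.

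We measure three quantities: the total number $N$ of evaluations and restorations, the number $R$ of restorations, and the size $\Lambda$ of the returned multiplier. On the normalized class of Section 3, with the tolerances restricted as in Theorem 4.1, we characterize up to constants the triples $(N,R,\Lambda)$ that an algorithm can guarantee in all dimensions. The optimal triples are obtained by varying the penalty parameter of a single method.

The ingredients of that method are classical. Its step is the regularized linearization of an exact penalty function [8, 9, 11], and its analysis rests on the relation between calmness and exact penalization [6]. Our main contribution is the matching lower bound. Its proof borrows from [7] the idea of a randomly embedded chain whose coordinates are discovered one at a time. Two further difficulties must be overcome here. The algorithm may create approximate KKT points by using very large multipliers, and it may request a restoration at any point.

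The work is organized as follows. Section 2 presents a model algorithm and its global convergence. Section 3 gives a particular case that restores on demand, together with its complexity. Section 4 proves the lower bounds. Section 5 combines the two sides, and Section 6 contains final remarks.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $P_C$ denotes the projection onto a closed convex set $C$. For $\xi\in\mathbb R^d$, the vector $[\xi]_i$ is obtained by setting to zero all coordinates after the $i$th. We write $\iota(\xi)$ for the largest $i$ with $|\xi_i|\ge1$, and $\iota(\xi)=0$ if there is none.

## 2 Model algorithm without constraint qualifications

The problem under study is

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0\ \text{ and }\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. We write $J_h$ for the Jacobian of $h$, $L(x,\lambda)=f(x)+h(x)^T\lambda$ for the Lagrangian, and $\nabla L$ for its gradient with respect to $x$.

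**Assumption A1** *The set $\Omega$ is a nonempty compact convex polytope. The functions $f$ and $h$ are continuously differentiable, and $\nabla f$ and $J_h$ are Lipschitz continuous on $\Omega$ with constants $L_f$ and $L_h$.*

**Assumption A2** *There are $r\in(0,1)$, $\beta\ge0$, and a map $\mathcal R:\Omega\to\Omega$ such that, for all $x\in\Omega$,*

$$\|h(\mathcal R(x))\|\le r\|h(x)\|\quad\text{and}\quad f(\mathcal R(x))\le f(x)+\beta\|h(x)\|. \tag{2}$$

These are conditions (25) and (26) of [3]. Fix a penalty parameter $\rho>0$ with

$$\rho\ge\rho_0\equiv 2\beta/(1-r), \tag{3}$$

and let $\sigma=\max\{1,L_f+\rho L_h\}$. The merit function is

$$\Phi(x)=f(x)+\rho\|h(x)\|.$$

Up to a positive factor, it is the merit function of [3] with null multipliers and $\theta=1/(1+\rho)$. Its model at $x\in\Omega$ is the strongly convex function

$$\Psi_x(z)=f(x)+\nabla f(x)^T(z-x)+\rho\|h(x)+J_h(x)(z-x)\|+\frac\sigma2\|z-x\|^2 .$$

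By Assumption A1,

$$\Phi(z)\le\Psi_x(z)\le\Phi(z)+\sigma\|z-x\|^2\quad\text{for all }x,z\in\Omega. \tag{4}$$

Let $z(x)$ minimize $\Psi_x$ on $\Omega$, and let $\chi(x)=\Phi(x)-\Psi_x(z(x))\ge0$ be the predicted decrease. Since $\rho\|v\|=\max_{\|\lambda\|\le\rho}\lambda^Tv$, the minimax theorem gives a dual solution $\lambda(x)$ with $\|\lambda(x)\|\le\rho$ and

$$\chi(x)=\rho\|h(x)\|-\lambda(x)^Th(x)+\max_{z\in\Omega}\Big\{-\nabla L(x,\lambda(x))^T(z-x)-\frac\sigma2\|z-x\|^2\Big\}. \tag{5}$$

The model algorithm leaves the order of the two phases free.

**Algorithm 2.1.** Let $x^0\in\Omega$ and $\rho$ be given. Set $k\leftarrow0$.

**Step 1.** Perform either a *restoration iteration*, $x^{k+1}=\mathcal R(x^k)$, or an *optimization iteration*, $x^{k+1}=z(x^k)$.

**Step 2.** Increase $k$ by one and return to Step 1.

The first lemma shows that both kinds of iteration are paid from the same budget

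$$\Gamma=\Phi(x^0)-\min_{x\in\Omega}f(x).$$

**Lemma 2.1** *Suppose that Assumptions A1 and A2 hold. Let $\mathcal K_O$ and $\mathcal K_R$ index the optimization and restoration iterations of Algorithm 2.1. Then $\Phi(x^k)$ is nonincreasing and*

$$\sum_{k\in\mathcal K_O}\chi(x^k)+\frac{(1-r)\rho}{2}\sum_{k\in\mathcal K_R}\|h(x^k)\|\le\Gamma. \tag{6}$$

*Proof:* By (4), $\Phi(z(x))\le\Phi(x)-\chi(x)$. By (2) and (3),

$$\Phi(\mathcal R(x))\le\Phi(x)-\frac{(1-r)\rho}{2}\|h(x)\|. \tag{7}$$

Add these inequalities along the iterations and use $\Phi\ge f$. □

The second lemma relates $\chi$ to two optimality measures used in [3]. Let $\mathcal T(x)=\{z\in\Omega\mid J_h(x)(z-x)=0\}$.

**Lemma 2.2** *Suppose that Assumption A1 holds. For all $x\in\Omega$, both $\|P_\Omega(x-\nabla L(x,\lambda(x)))-x\|$ and $\|P_{\mathcal T(x)}(x-\nabla f(x))-x\|$ are at most $\sqrt{2\sigma\chi(x)}$.*

*Proof:* Let $g=\nabla L(x,\lambda(x))$, let $C$ be $\Omega$ or $\mathcal T(x)$, and let $e=P_C(x-g)-x$. Then $-g^Te\ge\|e\|^2$. Since $\sigma\ge1$, we may take $z=x+e/\sigma$ in (5), which gives $\chi(x)\ge\|e\|^2/(2\sigma)$. Finally, $P_{\mathcal T(x)}(x-g)=P_{\mathcal T(x)}(x-\nabla f(x))$, because $J_h(x)^T\lambda(x)$ is orthogonal to $\mathcal T(x)-x$. □

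**Theorem 2.1** *Suppose that Assumptions A1 and A2 hold and that Algorithm 2.1 alternates between the two kinds of iteration. Then every limit point of $\{x^k\}$ is a KKT point of (1) with a multiplier of norm at most $\rho$.*

*Proof:* By (6) and (2), $h(x^k)\to0$, and $\chi(x^k)\to0$ along $\mathcal K_O$. Strong convexity of the model gives $\chi(x^k)\ge\frac\sigma2\|x^{k+1}-x^k\|^2$ for $k\in\mathcal K_O$. Hence every limit point $x^*$ is a limit along a subsequence of $\mathcal K_O$. We may assume that $\lambda(x^k)\to\lambda^*$ on this subsequence. Lemma 2.2 then gives $P_\Omega(x^*-\nabla L(x^*,\lambda^*))=x^*$. □

**Remark.** The conclusion fails if the optimization phase is confined to the tangent set. Let $\Omega=[-1,1]^2$, $f(x)=x_2$, $h(x)=(x_1,x_1x_2)$, $\mathcal R(x)=(x_1/2,x_2)$, and $x^0=(1,0)$. Since $\mathcal T(y)=\{y\}$ whenever $y_1\ne0$, the iterates of such a method converge to the origin. The origin is not a KKT point, although every restoration succeeds.

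## 3 Restoration on demand as a particular case

Given $\delta,\varepsilon>0$, we call $(x,\lambda)\in\Omega\times\mathbb R^m$ a *$(\delta,\varepsilon)$-KKT pair* if

$$\|h(x)\|\le\delta\quad\text{and}\quad\|P_\Omega(x-\nabla L(x,\lambda))-x\|\le\varepsilon. \tag{8}$$

The next algorithm restores only when the model predicts little decrease. When it does, it restores down to the tolerance.

**Algorithm 3.1.** Let $\delta$, $\varepsilon$, $\rho$, and $x^0\in\Omega$ with $\|h(x^0)\|\le\delta$ be given. Set $x\leftarrow x^0$.

**Step 1.** Evaluate $f$, $h$, and their first derivatives at $x$. Compute $z(x)$, $\lambda(x)$, and $\chi(x)$.

**Step 2.** *Optimization phase.* If $\chi(x)>\varepsilon^2/(2\sigma)$, set $x\leftarrow z(x)$ and go to Step 1.

**Step 3.** If $\|h(x)\|\le\delta$, stop and return $(x,\lambda(x))$.

**Step 4.** *Restoration phase.* Let $j=\lceil\log_{1/r}(\|h(x)\|/\delta)\rceil$. Perform $x\leftarrow\mathcal R(x)$ exactly $j$ times and go to Step 1.

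**Remark.** If $\|h(x^0)\|>\delta$, one preliminary execution of Step 4 gives an admissible initial point. It increases $f$ by at most $\beta\|h(x^0)\|/(1-r)$.

We count each execution of Step 1 as one evaluation and each application of $\mathcal R$ as one restoration.

**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold, and let $n_0=2\sigma\Gamma/\varepsilon^2$. Algorithm 3.1 returns a $(\delta,\varepsilon)$-KKT pair with $\|\lambda\|\le\rho$. It performs at most $2n_0+1$ evaluations and at most*

$$C_r\,n_0\,\ln\Big(1+\frac{\varepsilon^2}{(1-r)\rho\sigma\delta}\Big)$$

*restorations, where $C_r=1/\ln2+1/\ln(1/r)$.*

*Proof:* The algorithm is a particular case of Algorithm 2.1. By (6), it performs at most $n_0$ optimization iterations. The initial point and every output of Step 4 satisfy $\|h\|\le\delta$, so each restoration phase directly follows an optimization iteration. Thus the number $p$ of restoration phases is at most $n_0$. This proves termination and the bound on evaluations. Lemma 2.2 gives (8).

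Assume that $p\ge1$, and let $a_i\delta$ be the infeasibility at the start of the $i$th restoration phase. Since $a_i>1$, that phase uses at most $C_r\ln(1+a_i)$ restorations. By (6), $\sum_ia_i\le A\equiv2\Gamma/((1-r)\rho\delta)$. The logarithm is concave and $t\ln(1+A/t)$ increases with $t$, so

$$\sum_{i=1}^p\ln(1+a_i)\le p\ln(1+A/p)\le n_0\ln(1+A/n_0).$$

This is the stated bound. □

To compare algorithms, we normalize the data. For $r\in(0,1)$ and $\beta\ge1$, let $\mathcal P(r,\beta)$ be the class of instances $(f,h,\Omega,x^0,\mathcal R)$, of any dimensions, that satisfy Assumptions A1 and A2 with

$$L_f=L_h=1,\qquad h(x^0)=0,\qquad f(x^0)-\min_{x\in\Omega}f(x)\le1.$$

**Corollary 3.1** *On $\mathcal P(r,\beta)$, for $\varepsilon\le1$ and $\rho\ge\rho_0$, Algorithm 3.1 performs at most $9\rho\varepsilon^{-2}$ evaluations. The number of restorations is at most*

$$C_0\,\frac{\rho}{\varepsilon^{2}}\ln\Big(1+\frac{\varepsilon^2}{\rho^2\delta}\Big)\le\frac{C_0}{\rho\delta},\qquad\text{where } C_0=\frac{4C_r}{1-r}. \tag{9}$$

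*Proof:* Use $\Gamma\le1$, $\rho\le\sigma\le2\rho$, and $\ln(1+\alpha t)\le\alpha\ln(1+t)\le\alpha t$ for $\alpha\ge1$ and $t\ge0$. □

## 4 Lower bounds for arbitrary algorithms

An *algorithm* receives $\Omega$, $x^0$, $r$, $\beta$, and the tolerances. It may make two kinds of *calls* at points of $\Omega$. An evaluation returns $f$, $h$, and their derivatives of all existing orders. A restoration returns the value of $\mathcal R$. Each call, and the final output, is an arbitrary measurable function of the previous answers and of a random seed.

Let $0\le R\le N$ be integers and let $\Lambda\in(0,\infty]$. The triple $(N,R,\Lambda)$ is *attainable* if some algorithm does the following on every instance of $\mathcal P(r,\beta)$:

- It makes at most $N$ calls, of which at most $R$ are restorations.
- With probability at least $1/2$, it returns a $(\delta,\varepsilon)$-KKT pair with $\|\lambda\|\le\Lambda$.

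Throughout this section, $\beta\ge1$, $\delta\le1/(4\beta)$, and $\varepsilon<1/4$. We write

$$\omega=\frac{\varepsilon^2}{\beta},\qquad q=\frac{\varepsilon^2}{\beta^2\delta},\qquad R^*=\frac{\ln(1+q)}{\omega}. \tag{10}$$

The proof has three modules. The first conceals a given problem in a space of high dimension. The other two construct the problems to be concealed. They are combined at the end of the section.

### 4.1 Concealment module

Partition the coordinates of $\mathbb R^d$ into $\nu$ consecutive *cells*, each with at least $T$ coordinates. For an index $i$, let $i^+$ be the last index of the cell that follows the cell of $i$. Let $0^+$ be the last index of the first cell, and let $i^+=d$ if $i$ is in the last cell.

A *chain* of scale $a>0$ consists of $C^\infty$ functions $F,H:\mathbb R^d\to\mathbb R$ and a bounded measurable map $\Pi:\mathbb R^d\to\mathbb R^d$ with the following properties.

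**(C1)** $\|\nabla^2F\|\le\beta a^2/2$, $\|\nabla^2H\|\le a^2/2$, $F(0)-\inf F\le1/2$, and $H(0)=0$.

**(C2)** If $\iota(\xi)\le i$, then $F(\xi)=F([\xi]_{i+1})$ and $H(\xi)=H([\xi]_{i+1})$.

**(C3)** $F(\Pi(\xi))\le F(\xi)$ and $|H(\Pi(\xi))|\le r|H(\xi)|$. If $\iota(\xi)\le i$, then $\Pi(\xi)=[\Pi([\xi]_{i^+})]_{i^+}$.

**(C4)** There is $\varrho>0$ such that $|\xi_i|>\varrho$ implies $\partial_iH(\xi)=0$ and $\xi_i\,\partial_iF(\xi)\ge0$.

**Lemma 4.1** *Let a chain be given and let $(N,R,\Lambda)$ be attainable. Then $\Lambda\ge\beta/2$. If, in addition, $N/T+2R<\nu$, there exist $\xi\in\mathbb R^d$ and $\mu\in\mathbb R$ with*

$$|\xi_d|<1,\qquad|H(\xi)|\le\delta,\qquad|\mu|\le2\Lambda,\qquad\|\nabla F(\xi)+\mu\nabla H(\xi)\|\le16a\varepsilon. \tag{11}$$

*Proof:* **The instance.** Choose $Z\ge\max\{\sup\|\Pi\|_1,\,4(\varrho\sqrt d+\varepsilon/a)\}$. Then choose a multiple $n$ of $2^d$ with

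$$2d(N+1)\exp(-n/(4Z^2))<1/2. \tag{12}$$

Let $U\in\mathbb R^{n\times d}$ be such that the rows of $\sqrt n\,U$ list every vector of $\{-1,1\}^d$ equally often, in uniformly random order. Then $U^TU=I$, and Khintchine's inequality gives

$$\|Ug\|_1\ge\tfrac12\sqrt n\,\|g\|\quad\text{for all }g\in\mathbb R^d. \tag{13}$$

Let $\mathcal B=[-aZ/\sqrt n,\,aZ/\sqrt n]^n$, so that $\|x\|\le aZ$ on $\mathcal B$. Let $\bar F=\max_{\|\xi\|\le Z}F(\xi)$. The variables are

$$(x,y)\in\Omega=\mathcal B\times[F(0)-1,\ \bar F+1],$$

and the initial point is $(0,F(0))$. Writing $\xi=U^Tx/a$, define

$$f(x,y)=y,\qquad h(x,y)=\Big(\frac{F(\xi)-y}{\beta},\ H(\xi)\Big),\qquad\mathcal R(x,y)=\big(aU\Pi(\xi),\ F(\Pi(\xi))\big).$$

The choice of $Z$ ensures that $\mathcal R$ maps into $\Omega$. Property (C3) and the identity $F(\xi)=y+\beta h_1(x,y)$ give (2). With (C1), this shows that the instance belongs to $\mathcal P(r,\beta)$ for every $U$.

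**Consequences of a successful run.** Suppose that $((x,y),\lambda)$ satisfies (8). Then $|H(\xi)|\le\delta$ and $|F(\xi)-y|\le\beta\delta\le1/4$. Hence $y$ is at distance at least $1/4>\varepsilon$ from its bounds, and the last component in (8) gives $|1-\lambda_1/\beta|\le\varepsilon$. Thus $\alpha\equiv\lambda_1/\beta\ge1/2$, which proves $\Lambda\ge\beta/2$.

Let $\mu=\lambda_2/\alpha$ and $G=\nabla F(\xi)+\mu\nabla H(\xi)$. The gradient of the Lagrangian with respect to $x$ is $p=\alpha UG/a$. The vector $e=P_{\mathcal B}(x-p)-x$ satisfies $\|e\|\le\varepsilon$ and $(p+e)^T(x'-x-e)\ge0$ for all $x'\in\mathcal B$. Therefore

$$-p^Tx'\le-p^Tx+\varepsilon\|p\|+2aZ\varepsilon .$$

By (13), some vertex $x'$ makes the left-hand side at least $aZ\|p\|/2$. By (C4), $-p^Tx=-\alpha G^T\xi\le a\varrho\sqrt d\,\|p\|$. The choice of $Z$ now gives $\|p\|\le8\varepsilon$, and so $\|G\|\le16a\varepsilon$. It remains to find a successful run with $|\xi_d|<1$.

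**The information available.** Fix the random seed. Consider an auxiliary run, limited to $N$ calls, with a counter $\pi$ that starts at zero.

- An evaluation sets $\pi\leftarrow\min\{\pi+1,d\}$. It is answered with $F([\cdot]_\pi)$ and $H([\cdot]_\pi)$ in place of $F$ and $H$.
- A restoration sets $\pi\leftarrow\pi^+$. It is answered with $[\Pi([\cdot]_\pi)]_\pi$ in place of $\Pi$.

Call a query or the output *lucky* if $\iota(\xi)$ exceeds the value of $\pi$ at the time the point is chosen. By (C2) and (C3), the auxiliary and true runs coincide if no point is lucky.

A point $x$ chosen while $\pi<i$ is determined by the first $i-1$ columns of $U$. Condition on these columns, and group together the rows on which they agree. The signs of the $i$th column $U_i$ are uniformly distributed among those that are balanced in every group. They can be generated by pairing the rows at random within groups and then giving opposite signs to each pair, using independent fair coins.

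Given the pairing, $U_i^Tx$ is a sum of independent terms $\pm(x_l-x_{l'})/\sqrt n$ whose squares add up to at most $2a^2Z^2/n$. By Hoeffding's inequality, the event $|U_i^Tx|\ge a$ has probability at most $2\exp(-n/(4Z^2))$. By (12) and a union bound, a lucky point occurs with probability less than $1/2$.

Averaging over the seed, we obtain a successful run with no lucky point. Give each coordinate a weight equal to the reciprocal of the size of its cell. The total weight is $\nu$. The weight of the first $\pi$ coordinates grows by at most $1/T$ in an evaluation and by at most $2$ in a restoration. Since $N/T+2R<\nu$, the run ends with $\pi<d$. Its output therefore has $|\xi_d|<1$. □

### 4.2 Module with a single scale

Fix a nondecreasing $C^\infty$ function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $S=\max s'\ge1$. Define

$$\varphi(v)=\int_{-\infty}^vs(u+3)s(3-u)\,du,\qquad W(v)=\int_v^\infty s(-1-u)\,du,$$

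$$\psi(u,v)=s(u-1)\varphi(v)-W(v).$$

The function $\psi$ has bounded first and second derivatives and is nondecreasing in each argument. Directly from the definitions, it also has the following properties.

**(P1)** $\psi\le\psi(2,3)\le6$. Moreover, $\partial_u\psi=0$ if $|u|\ge2$, and $\partial_v\psi=0$ if $v\ge3$.

**(P2)** If $v\ge-1$, then $\psi(u,v)\ge0$, with equality when $u\le1$.

**(P3)** If $u\ge2$ and $v\le2$, then $\partial_v\psi(u,v)\ge1$.

Below, $K\ge1$ is a constant that depends only on $s$ and is large enough for the Hessian estimates in Lemmas 4.2 and 4.3. We set $K_1=(4000S)^2K$.

The first chain is a variant of the one in [7].

**Lemma 4.2** *Suppose that $K_1\omega\le1/12$. Every attainable triple satisfies $\Lambda\ge\beta/2$ and $N\ge1/(72K_1\omega)$.*

*Proof:* Let $D=K_1\omega$, $d=\lfloor1/(12D)\rfloor$, and $a^2=2KD/\beta$. Let each coordinate be a cell. With the convention $\xi_0=2$, define

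$$F(\xi)=-D\sum_{i=1}^d\psi(\xi_{i-1},\xi_i),\qquad H=0.$$

Let $\Pi(\xi)$ have its first $\iota(\xi)^+$ coordinates equal to $3$ and the others equal to $0$.

The Hessian of $F$ is tridiagonal, so $\|\nabla^2F\|\le KD$. Also $F(0)\le0$ and $F\ge-6dD$. This gives (C1). Property (P2) gives (C2), and (P1) with monotonicity gives (C4). For (C3), note that the first $\iota(\xi)^+$ terms of the sum are maximal at $\Pi(\xi)$. The other terms vanish at $\xi$ and are nonnegative at $\Pi(\xi)$.

If $|\xi_d|<1$, apply (P3) at the first index with $\xi_i<2$. This gives $\|\nabla F(\xi)\|\ge D>16a\varepsilon$, so (11) is impossible. By Lemma 4.1, $\Lambda\ge\beta/2$ and $3N\ge N+2R\ge d\ge1/(24D)$. □

### 4.3 Module combining small and large scales

The second chain has $B$ stages. In each stage, a control $t$ can lower $F$ by an amount of order $D$, but it must cross $k$ ramps on which $H$ rises to $2\delta$. Each ramp is removed by a key, which lies at the end of a sequence of $T$ concealed coordinates. An algorithm can find a key through many evaluations or through one restoration.

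Further barriers, of geometrically increasing height, ensure that one key reduces $H$ by the factor $r$ even if the control has crossed several ramps. The next stage appears in $F$ only when the last key of the current stage is used.

Let $k,T\ge1$ be integers and let $D$ satisfy

$$K_1\omega\le D\le1/12\qquad\text{and}\qquad k^4r^{-k}\beta\delta\le D. \tag{14}$$

Set

$$B=\Big\lfloor\frac1{12D}\Big\rfloor,\qquad a^2=\frac{4K\delta}{T},\qquad V=\sqrt{\frac{TD}{\beta\delta}},\qquad M=\frac Vk. \tag{15}$$

By (14), $M\ge1$. Let $w_i=M$ for $i<k$, and let $w_k=V$.

The coordinates of a stage are, in order, its *control* $t$ and its *states* $z_{i1},\dots,z_{iT}$ for $i=1,\dots,k$. The states with first index $i$ form a cell, and the control is included in the first cell of its stage. Thus $d=B(1+kT)$ and $\nu=Bk$. The *key* of cell $i$ is $\kappa_i=z_{iT}$. By convention, $z_{10}=2$, and $z_{i0}=\kappa_{i-1}$ for $i>1$.

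Let $Q_w(v)=\int_{-\infty}^vs(u-1)s(3w+1-u)\,du$. This function vanishes for $v\le1$, has slope $1$ on $[2,3w]$, and takes values in $[0,3w]$. In the coordinates of stage $j$, define

$$g_i=\sum_{l=1}^T\psi(z_{i,l-1},z_{il})+Q_{w_i}(\kappa_i),\qquad b_l=s\Big(\frac tM-2l-1\Big),$$

$$\zeta_i=2s\Big(\frac{t-2iM}{w_i}\Big)-2s\Big(\frac{\kappa_i}{w_i}-2\Big)-\frac{g_i}{6(T+w_i)},$$

$$H_j=\sum_{i=1}^ks(\zeta_i)+\sum_{1\le i\le l<k}r^{\,i-l-1}\,b_l\,\Big[1-s\Big(\frac{\kappa_i}M-1\Big)\Big]. \tag{16}$$

Write $t^j$ for the control and $\kappa^j$ for the last key of stage $j$, with $\kappa^0=2V$. Finally, let

$$F=-D\sum_{j=1}^B\psi\Big(\frac{\kappa^{j-1}}{V},\frac{t^j}{2V}\Big),\qquad H=2\delta\sum_{j=1}^BH_j. \tag{17}$$

Note that $g_i\le6(T+w_i)$ and that every term in (16) is nonnegative. Both $F$ and $H$ are nonincreasing in every state.

To define $\Pi(\xi)$, call the cell that ends at index $\iota(\xi)^+$ the *target*. In every cell up to and including the target, set the key to $3w_i$. In every stage up to and including that of the target, project the control onto $[0,6V]$. Set all other coordinates to zero.

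**Lemma 4.3** *If (14) holds, then $(F,H,\Pi)$ is a chain of scale $a$.*

*Proof:* **(C1).** We have $H(0)=0$, $F(0)\le0$, and $F\ge-6BD\ge-1/2$. The terms of $F$ involve disjoint variables, so $\|\nabla^2F\|\le KD/V^2=\beta a^2/4$.

In this paragraph, $C$ denotes constants that depend only on $s$. The gradient of $g_i$ has bounded entries, and its Hessian is tridiagonal with bounded entries. Hence $\|\nabla g_i\|^2\le CT$ and $\|\nabla^2g_i\|\le C$. Let a direction $e$ have component $e_t$ on the control and part $e_i$ on the states that occur in $g_i$. The chain rule gives

$$|e^T\nabla^2[s(\zeta_i)]\,e|\le C\frac{e_t^2}{M^2}+C\Big(\frac1{M^2}+\frac1T\Big)\|e_i\|^2 .$$

Each state occurs in at most two of the $g_i$. The second sum in (16) has fewer than $k^2$ terms, each with Hessian norm at most $Cr^{-k}/M^2$. Different functions $H_j$ involve disjoint variables. Therefore, by (14) and (15),

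$$\|\nabla^2H\|\le K\delta\Big(\frac{k^2r^{-k}}{M^2}+\frac1T\Big)\le\frac{2K\delta}{T}=\frac{a^2}2 .$$

**(C2).** Suppose that a coordinate, its predecessor, and all its successors lie in $(-1,1)$. It suffices to show that varying this coordinate in $(-1,1)$ changes neither $F$ nor $H$. Any term of $F$ that contains it vanishes by (P2).

If it is the control or the first state of stage $j$, then all coordinates of that stage lie in $(-1,1)$. In that case $g_i\ge0$, $\zeta_i\le0$, and $b_l=0$, so $H_j=0$. If it is any other state, the terms $\psi$ that contain it vanish by (P2). If it is a key $\kappa_i$, then $Q_{w_i}(\kappa_i)$,  $s(\kappa_i/w_i-2)$, and $s(\kappa_i/M-1)$ vanish as well.

**(C3).** The map $\Pi$ is bounded, and the last requirement of (C3) follows from its definition. Let the target be cell $i_0$ of stage $j$.

By monotonicity and (P1), the first $j$ terms $\psi$ in (17) do not decrease when $\xi$ is replaced with $\Pi(\xi)$. The other terms vanish at $\xi$ and are nonnegative at $\Pi(\xi)$. Thus $F(\Pi(\xi))\le F(\xi)$.

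At $\Pi(\xi)$, every $g_i$ is nonnegative. Hence the terms of (16) whose index $i$ refers to a cell up to the target vanish. All terms of later stages vanish because their controls are zero. In stage $j$, for $i>i_0$, the inequality $\zeta_i>0$ forces $t>2iM$ and so $b_{i-1}=1$. Thus $s(\zeta_i)\le b_{i-1}$. Projecting the control does not change the $b_l$. Consequently,

$$H_j(\Pi(\xi))\le\sum_{l=i_0}^{k-1}b_l+\sum_{i_0<i\le l<k}r^{\,i-l-1}b_l=r\sum_{i_0\le i\le l<k}r^{\,i-l-1}b_l\le rH_j(\xi).$$

The last inequality holds because, at $\xi$, the keys with $i\ge i_0$ are smaller than $1$. The only possible exception is the very last key $\xi_d$, which does not occur in the second sum of (16).

**(C4).** Take $\varrho=24(T+V)+2$. Both partial derivatives vanish at any coordinate larger than $\varrho$. At a negative control, $\partial_tH=0$ and $\partial_tF\le0$. A state $z<-\varrho$ occurs locally only through the term $W(z)$ of its own cell. Since $W(z)\ge-z-2>24(T+V)$, that cell has $\zeta_i>1$, and again both partial derivatives vanish. □

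The next lemma is the central estimate. A control can be held in place only by a ramp, and this requires a large multiplier. The same multiplier then amplifies a derivative with respect to some state.

**Lemma 4.4** *Suppose that (14) holds and that $(\xi,\mu)$ satisfies (11) for the chain (17). Then*

$$\mu\ge\frac{D}{16S^2k\delta}\qquad\text{and}\qquad T>\frac{D^2}{K_1k^2\delta\varepsilon^2}. \tag{18}$$

*Proof:* Since $H(\xi)\le\delta$, every $s(\zeta_i)$ is at most $1/2$. If $t\ge2iM+w_i$ and $\kappa_i\le2w_i$, then $\zeta_i\ge1$. Hence, in every stage,

$$t\ge2iM+w_i\quad\Longrightarrow\quad\kappa_i>2w_i. \tag{19}$$

Consider the first stage whose last key is at most $2V$. It exists because $|\xi_d|<1$. By (19), its control satisfies $t<3V$. Then (P3) gives $\partial_tF\le-D/(2V)$. By (14) and (15),

$$a\varepsilon V=2\sqrt{KD\omega}\le\frac{D}{2000S}. \tag{20}$$

Together with (11), this yields

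$$\mu\,\partial_tH\ge\frac{D}{4V}. \tag{21}$$

The second sum in (16) does not contribute to $\partial_tH$. Indeed, $\partial_tb_l\ne0$ implies $t>(2l+1)M$, and then (19) gives $\kappa_i>2M$ for all $i\le l$.

The intervals $(2iM,\,2iM+w_i)$ are disjoint. So $t$ lies in exactly one of them and, for that $i$,

$$0<\partial_tH\le 4\delta S\,s'(\zeta_i)/w_i .$$

From (21) we obtain $\mu>0$ and

$$\mu\,\delta\,s'(\zeta_i)\ge\frac{Dw_i}{16SV}. \tag{22}$$

Since $s'\le S$ and $w_i/V\ge1/k$, the first inequality in (18) follows.

We claim that some state $z$ of cell $i$ has $\partial_zg_i\ge1$. First, $z_{i0}\ge2$. This holds by convention if $i=1$, and by (19) if $i>1$. If some state of the cell is smaller than $2$, apply (P3) at the first such state. Otherwise $g_i\ge0$, and $\zeta_i>0$ forces $2\le\kappa_i<3w_i$. In that case $Q'_{w_i}(\kappa_i)=1$. This proves the claim.

Since $\mu>0$ and all terms of $F$ and $H$ are nonincreasing in $z$, no cancellation occurs in $\partial_z(F+\mu H)$. By (11), (22), and $w_i\ge M$,

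$$16a\varepsilon\ge\frac{2\mu\delta\,s'(\zeta_i)}{6(T+w_i)}\ge\frac{Dw_i}{48SV(T+w_i)}\ge\frac{D}{48S(kT+V)} .$$

Using (20) once more, we get

$$D\le1536\,S\,a\varepsilon kT=3072\,Sk\varepsilon\sqrt{KT\delta}<k\varepsilon\sqrt{K_1T\delta}.$$

This is the second inequality in (18). □

### 4.4 The overall bound

**Theorem 4.1** *For every $r\in(0,1)$ there is $c>0$ with the following property. If $\beta\ge1$, $0<\delta\le1/(4\beta)$, and $0<\varepsilon\le c$, then every triple $(N,R,\Lambda)$ that is attainable on $\mathcal P(r,\beta)$ satisfies*

$$N\ge\frac{c\beta}{\varepsilon^2},\qquad\Lambda\ge\frac\beta2,\qquad R+1\ge c\min\Big\{R^*,\ \frac{1}{\delta\min\{\Lambda,N\varepsilon^2\}}\Big\}. \tag{23}$$

*The same holds if the class is restricted to instances with a linear objective, two equality constraints of class $C^\infty$, and a box $\Omega$.*

*Proof:* All instances built in Lemma 4.1 have the stated form. The first two inequalities are given by Lemma 4.2. For the third, let

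$$\bar\rho=\min\{\Lambda,N\varepsilon^2\},\qquad X=\min\Big\{\ln(1+q),\frac{\omega}{\bar\rho\delta}\Big\}.$$

We must show that $R+1\ge cX/\omega$. Set

$$\tau=\ln(5/r),\qquad K_2=\frac{100\tau K_1}{r},\qquad k=\max\{1,\lfloor X/\tau\rfloor\},\qquad D=\frac{K_2k\omega}{X}.$$

Since $k/X\ge1/(2\tau)$ and $X\le\omega/(\bar\rho\delta)$, we have

$$D\ge50K_1\omega\qquad\text{and}\qquad D>96K_1k\bar\rho\delta. \tag{24}$$

We next check the rest of (14). If $X\ge\tau$, then $q>1$ and

$$k^4r^{-k}\le(5/r)^k\le \exp(X)\le2q .$$

Thus $k^4r^{-k}\beta\delta\le2\omega\le D$. Also $D\le K_2\varepsilon^2\le1/12$ when $c$ is small. If $X<\tau$, then $k=1$, and $X\le q$ gives $D\ge K_2\beta\delta\ge\beta\delta/r$. In this case we may assume that $D\le1/12$, since otherwise $X/\omega<12K_2$ and there is nothing to prove.

So (14) holds and $B\ge1/(24D)$. Suppose, for a contradiction, that $R\le Bk/4$. We use the chain of Section 4.3 with two values of $T$.

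First take $T=2N+1$. Then $N/T+2R<Bk$, and Lemmas 4.1 and 4.4 give

$$\Lambda\ge\frac{D}{32S^2k\delta}.$$

Next take $T=\lfloor D^2/(K_1k^2\delta\varepsilon^2)\rfloor$. Multiplying the two lower bounds on $D$ in (14) shows that $T\ge1$. By Lemma 4.4, condition (11) is impossible. Lemma 4.1 then gives $N/T+2R\ge Bk$, and so

$$N\ge\frac{BkT}{2}\ge\frac{D}{96K_1k\delta\varepsilon^2}.$$

The last two bounds imply $\bar\rho\ge D/(96K_1k\delta)$, which contradicts (24). Hence

$$R>\frac{Bk}{4}\ge\frac{k}{96D}=\frac{X}{96K_2\,\omega}.\qquad\square$$

**Remark.** The bounds with $\Lambda=\infty$ also apply, up to constants, to algorithms that use the test $\|P_{\mathcal T(x)}(x-\nabla f(x))-x\|\le\varepsilon$ of [3, Theorem 4.2]. Since $\Omega$ is polyhedral, this projection has a multiplier $\lambda$ for which $P_\Omega(x-\nabla L(x,\lambda))=P_{\mathcal T(x)}(x-\nabla f(x))$. One more evaluation suffices to compute it. By Lemma 2.2, the output of Algorithm 3.1 passes that test as well.

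## 5 Optimality of the merit function

In this section, $\beta$, $\delta$, and $\varepsilon$ are as in Theorem 4.1. All constants, including those in $\Theta(\cdot)$, depend only on $r$.

**Theorem 5.1** *There is a constant $C$ with the following property. For every triple $(N,R,\Lambda)$ that is attainable on $\mathcal P(r,\beta)$, there is a penalty parameter $\rho\ge\rho_0$ such that, on every instance of the class, Algorithm 3.1 makes at most $CN$ calls, performs at most $C(R+1)$ restorations, and returns a $(\delta,\varepsilon)$-KKT pair with $\|\lambda\|\le C\Lambda$.*

*Proof:* Let $\bar\rho=\min\{\Lambda,N\varepsilon^2\}$. If $R^*\le1/(\bar\rho\delta)$, take $\rho=\rho_0$. The first bound in (9) is then $O(R^*)$. Otherwise, take $\rho=\max\{\rho_0,\bar\rho\}$. The second bound in (9) is then at most $C_0/(\bar\rho\delta)$. In both cases, (23) shows that the number of restorations is $O(R+1)$, which is also $O(N)$.

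The first two inequalities in (23) give $\rho_0=O(\bar\rho)$, and hence $\rho=O(\bar\rho)$. Therefore $\|\lambda\|\le\rho=O(\Lambda)$, and the number of evaluations is at most $9\rho\varepsilon^{-2}=O(N)$. □

We now make the optimal costs explicit. Let $N^*(R)$ be the least total number of calls that can be guaranteed on $\mathcal P(r,\beta)$ with at most $R$ restorations and no restriction on the multiplier.

**Theorem 5.2** *With unrestricted restorations,*

$$N^*(\infty)=\Theta\Big(\frac{\beta}{\varepsilon^2}\ln\Big(2+\frac{\varepsilon^2}{\beta^2\delta}\Big)\Big). \tag{25}$$

*If $R+1<cR^*$, where $c\le 1$ is the constant of Theorem 4.1, then*

$$N^*(R)=\Theta\Big(\frac{1}{(R+1)\,\delta\,\varepsilon^2}\Big). \tag{26}$$

*In the latter case, every attainable triple also satisfies $\Lambda\ge c/((R+1)\delta)$, however large $N$ is.*

*Proof:* If $R+1<cR^*$, the minimum in (23) must be attained by its second term. This gives the bound on $\Lambda$ and

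$$N(R+1)\ge\frac{c}{\delta\varepsilon^2}=\frac{cq}{\omega^2}, \tag{27}$$

which is the lower bound in (26).

For the upper bound, take $\rho=2C_0/((R+1)\delta)$. Since $R+1\le R^*\le1/(\beta\delta)$, we have $\rho\ge\rho_0$. By (9), the number of restorations is an integer no larger than $(R+1)/2$, and so it is at most $R$. The evaluations are of the order stated in (26). The restorations do not exceed that order, because $\ln(1+q)\le\sqrt q$ gives $(R+1)^2\le q/\omega^2$.

The upper bound in (25) is Corollary 3.1 with $\rho=\rho_0$. For the lower bound, take any attainable triple and note that $R+1\le2N$. Either $2N\ge cR^*$, or (27) gives $2N^2\ge cq/\omega^2\ge c(R^*)^2$. Together with $N\ge c/\omega$, this proves (25). □

For fixed $\beta$, these results explain the two terms of the bound $O(\delta^{-1}+\varepsilon^{-2})$ in [3].

When $\delta\ge\varepsilon^2$, the terms count different operations: $O(\delta^{-1})$ restorations and $O(\varepsilon^{-2})$ evaluations suffice. Reducing the restorations by a large factor increases the total cost by a comparable factor.

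When $\delta\ll\varepsilon^2$, the dependence on $1/\delta$ can be made logarithmic, but only with frequent restoration. With a sufficiently large multiple of $R^*$ restorations, the total cost is of order $\varepsilon^{-2}\ln q$. With a sufficiently small fixed multiple, it is of order $\delta^{-1}/\ln q$. Thus a constant factor in the restoration budget separates a cost that is linear in the number of digits of feasibility from one that is exponential.

**Remark.** The lower bound on $R$ depends on the freedom of (2) to make long moves. Suppose that an instance also satisfies $\|\mathcal R(x)-x\|\le\gamma\|h(x)\|$, as in condition (31) of [3], and let $\rho\ge\max\{\rho_0,8\gamma^2/(1-r)\}$. The iterates satisfy $\|h(x)\|\le1/\rho$. Using (4) at $z=\mathcal R(x)$ together with (7), we get $\chi(x)\ge(1-r)\rho\|h(x)\|/4$. Consequently, if $\delta\ge\varepsilon^2$, Algorithm 3.1 never reaches Step 4.

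## 6 Final remarks

We have determined, up to constants that depend only on $r$, the joint cost in calls, restorations, and multiplier size of finding approximate KKT pairs on $\mathcal P(r,\beta)$, for the tolerances of Theorem 4.1. The penalty parameter of one fixed merit function traces the whole optimal trade-off. On this class, no filter, funnel, multiplier update, or randomized acceleration can improve the worst-case guarantees by more than a constant factor. Such devices may still be valuable on individual problems.

The results have the usual limits of an oracle analysis. The convex subproblems are solved exactly, their cost is not counted, and the algorithm uses known bounds on $\beta$ and on the Lipschitz constants. The dimension of the hard instances is very large and depends on the tolerances and on the budget, so nothing is claimed about optimality in a fixed dimension. The lower bounds allow derivatives of every order to be evaluated, but the class imposes no uniform bound on derivatives beyond the second. The optimal trade-off under such stronger bounds is not settled here.
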